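# Optimal Error Bounds for Unsupervised State Aggregation in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent with too little memory for its value function (VF) can use visit frequencies to decide which states receive weights of their own. Barker and Ras (2019) bounded the limiting error of one such unsupervised method, assuming that each state of a small set is visited more often than all states outside the set put together. Working, as they do, with a fixed policy, we will: (a) show without this assumption that $X$ cells give limiting mean squared error at most $(1-h)V^2$, where $h$ is the visit probability of the $X-1$ most visited states and $V$ bounds the VF; (b) give a finite-time bound in which the number of states does not appear; (c) bound the error along the trajectory, with no mixing assumption, in terms of the best time-varying choice of states made in hindsight; and (d) prove lower bounds. No unsupervised aggregation can improve (a) by more than one cell. On a class of environments built from any given Markov chain, our algorithm with $O(m)$ cells is within a constant factor of every learner with $m$ bits of memory.

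## 1. Introduction

When a state space is large, an RL algorithm must approximate the VF, and its accuracy depends on the architecture it is given. One way to adapt the architecture is to represent frequently visited states in more detail. Such adaptation is called *unsupervised*, because it consults neither rewards nor VF estimates.

Barker and Ras (2019) analysed an algorithm of this kind, PASA, which maintains a partition of $S$ states into $X$ cells for use by SARSA. Let $\psi$ be the long-run state distribution, let $\mathcal I$ be a set of states, and put $h=\psi(\mathcal I)$. Their main theorem assumes that

$$X\ge|\mathcal I|\lceil\log_2S\rceil\qquad\text{and}\qquad\min_{s\in\mathcal I}\psi(s)>1-h. \tag{1}$$

It concludes that parameters exist for which, eventually, with high probability and up to an arbitrarily small additive term,

$$\begin{gathered}\mathrm{MSE}\le\big(4(1-h)+2\delta_{\mathcal I}+2\gamma^2H\delta_{\mathcal I}^2+2\gamma^4H^2\delta_{\mathcal I}^2\big)V^2,\\ L\le4(1-h)V^2,\qquad \tilde L\le4(1-h)V^2+\nu.\end{gathered} \tag{2}$$

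Here $\gamma$ is the discount factor, $H=1/(1-\gamma)$, and $\delta_{\mathcal I}$ is the largest probability of leaving $\mathcal I$ in one step. The other symbols are defined below.

The second condition in (1) is restrictive. If visit probabilities decay like $i^{-2}$, it fails for all but the very smallest and very largest sets. The MSE bound can also be trivial when $h$ is close to one, and no rate is given. Our purpose is to remove these limitations and to determine how much unsupervised adaptation can achieve.

### 1.1 Article overview

Section 1.5 shows that the algorithm has to change if the terms in $\delta_{\mathcal I}$ are to be removed. Section 2 introduces the replacement, Credit-based Adaptive State Aggregation (CASA).

Section 3.3 contains the direct improvements of (2). Theorem 4 shows, for every set of $k<X$ states, that the limiting MSE is at most $\frac{X}{X-k}(1-h)V^2$, and gives a finite-time bound. Theorem 5 concerns a slower variant. It replaces (1) by $X>|\mathcal I|$, removes the terms in $\delta_{\mathcal I}$, and lowers the constant $4$ to $1$ in all three bounds.

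Section 3.4 lets the set of states change with time. This gives guarantees even when no small set has appreciable probability. Section 3.5 contains the lower bounds, and Section 3.6 gives examples.

### 1.2 Related works

The closest work is Barker and Ras (2019), and we know of no later strengthening of their theorem. They remark without proof that altering PASA can remove the factor $\log_2S$. They also suggest informally that a slowly changing set of frequent states could be exploited. Adaptation guided by performance, as in Guan et al. (2026), is a separate line of research.

A second body of work treats architectures fixed in advance. Tsitsiklis and Van Roy (1997) showed that the limit of TD($\lambda$) approaches the best available approximation as $\lambda\to1$. The limiting error $(1-h)V^2$ is therefore known to be attainable if a suitable partition is supplied. Duan and Wainwright (2022) and Lee and Orabona (2026) give finite-time bounds for fixed function classes under mixing assumptions. Mou and Qian (2024) show that tabular TD adapts to well-visited subsets, but their estimator retains every observed state. We must instead select the states on-line, discard the others, and estimate values from the same trajectory. Memory limits have also been studied for prediction with expert advice (Peng and Rubinstein, 2023), where the benchmark is a single expert.

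Our tools have the following origins.

- The replacement rule is modelled on the Landlord caching algorithm (Young, 2002). With linear credit it is the algorithm of Misra and Gries (1982), and Proposition 1 is essentially the known tail guarantee of Berinde et al. (2010).
- Challenging a set of incumbents is a familiar device in streaming selection (Assadi and Wang, 2020).
- The estimator is every-visit Monte Carlo computed with traces (Singh and Sutton, 1996), followed by soft thresholding (Donoho and Johnstone, 1994).
- The on-line bounds use the follow-the-leader argument (Cesa-Bianchi and Lugosi, 2006), paging phases (Sleator and Tarjan, 1985), and the relation between cumulative risk and mutual information (Haussler and Opper, 1997).

The main new idea is to credit each state with the statistical cost of learning its value. This turns on-line policy evaluation into a caching problem with concave costs, whose optimum governs both the upper and the lower bound.

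### 1.3 Formal framework

There are finite sets $\mathcal S$ and $\mathcal A$ of $S$ states and $A$ actions, a transition function $P$, and a fixed policy $\pi$. At iteration $t$ the agent occupies the pair $z_t=(s_t,a_t)$ and receives a reward $r_t$. Given $z_t$, this reward is independent of the past and of $z_{t+1}$. Let $\mathcal F_t$ be generated by $z_1,r_1,\dots,r_{t-1},z_t$. The return $G_t=\sum_{u\ge t}\gamma^{u-t}r_u$ and the VF $Q$ satisfy $\mathrm E(G_t\mid\mathcal F_t)=Q(z_t)$.

Let $R_{\rm m}$ bound the magnitude of the expected rewards, and put $V=HR_{\rm m}$. We assume a known constant $B\ge V$ with $|r_t|\le B/H$. Thus $|Q|\le V$ and $|G_t|\le B$. We write $N(\cdot)$ for the number of visits to a pair, state or set in the first $T$ iterations.

Whenever $\psi$ appears we assume that it does not depend on the starting state. There is then one recurrent class, which may be periodic. Define

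$$\mu(s,a)=\psi(s)\pi(a|s),\qquad \tau_k=1-\max_{|\mathcal I|\le k}\psi(\mathcal I),$$

$$\kappa=\sup_{T,\,z,\,Z\subseteq\mathcal S\times\mathcal A}\big|\mathrm E(N(Z)\mid z_1=z)-T\mu(Z)\big|.$$

The constant $\kappa$ is finite. For an aperiodic chain of pairs it is at most twice the mixing time. The algorithm does not use it.

### 1.4 Scoring functions

Call $w(s,a)=\psi(s)\tilde w(s,a)$ *admissible* if $\tilde w\ge0$, $\sum_a\tilde w(s,a)\le1$, and $\tilde w$ vanishes where $\pi$ does. The last condition is needed because nothing can be learned about an action that is never taken. With $\mathcal T$ the Bellman operator of $\pi$, the scores of an estimate $\hat Q$ are

$$\mathrm{MSE}=\sum_zw(z)\big(\hat Q(z)-Q(z)\big)^2,\qquad L=\sum_zw(z)\big(\mathcal T\hat Q(z)-\hat Q(z)\big)^2,$$

$$\tilde L=\sum_zw(z)\,\mathrm E\big((r_t+\gamma\hat Q(z_{t+1})-\hat Q(z))^2\mid z_t=z\big).$$

Let $\delta_R$ bound the reward variances, and suppose that every pair has a successor pair of probability at least $\lambda$. In the notation of Barker and Ras one may take $\lambda=(1-\delta_P)(1-\delta_\pi)$. The noise term in (2) is $\nu=\delta_R+\gamma^2(1-\lambda)(1+3\lambda)V^2$. We have

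$$L\le(1+\gamma)^2\,\mathrm{MSE}\ \text{ if }w=\mu,\qquad \tilde L\le L+\nu\ \text{ if }|\hat Q|\le V. \tag{3}$$

The first inequality holds because the transition operator has norm one in $L^2(\mu)$. For the second, $\tilde L-L$ is the weighted sum of the conditional variances of $r_t$ and $\gamma\hat Q(z_{t+1})$. The conditional law of $\hat Q(z_{t+1})$ is a mixture of a point mass, with weight $\lambda$, and a law with some mean $x$. Its variance is at most

$$(1-\lambda)(V^2-x^2)+\lambda(1-\lambda)(V+|x|)^2\le(1-\lambda)(1+3\lambda)V^2.$$

We also score estimates at the moment they are used. If a learner predicts $p_t$ on reaching $z_t$, before seeing $r_t$, its *on-line error* is

$$\mathrm{Err}(T)=\sum_{t\le T}\big(p_t-Q(z_t)\big)^2.$$

### 1.5 A motivating discussion

One-step SARSA passes errors from coarse cells back to singleton cells. The following example shows that this can multiply the error by a factor of order $H$.

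Take one action, $\gamma>1/2$, and states $x_+,x_-,y_1,\dots,y_{2n}$, where $y_i$ has sign $(-1)^i$. The reward of a state is its sign, so $V=H$. At $x_\pm$ the agent remains with probability $\gamma$, and otherwise moves to a uniformly chosen $y_i$ of the same sign. From $y_i$ it moves to the $x$-state of the same sign with probability $1-p$, and otherwise to the other $x$-state. The set $\mathcal I=\{x_+,x_-\}$ has $h=1/(2-\gamma)$ and satisfies the second condition in (1).

Suppose that $x_\pm$ are singletons and that the other cells are intervals, as they are in PASA. The SARSA limit $\theta$ has $|\theta|\le V$, and $\Delta=(\theta(x_+)-\theta(x_-))/2$ satisfies

$$\Delta=1+\gamma^2\Delta+\frac{\gamma(1-\gamma)}{2n}\sum_i(-1)^i\theta(y_i).$$

The sum has magnitude at most $XV$. Hence $\Delta\to V/(1+\gamma)$ as $X/n\to0$. Meanwhile $Q(x_\pm)=\pm q$, where $q\to V$ as $p\to0$. Since $\mathrm{MSE}\ge h(q-\Delta)^2$, the error for $\gamma$ near one is at least about $V^2/4$, although $1-h\le1/H$.

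We will therefore learn from observed returns. The difficulty is that the time for which a state is retained depends on the trajectory that produces those returns.

## 2. The CASA algorithm

### 2.1 The principles of the algorithm

CASA keeps a table $J$ of at most $X-1$ states, each in a singleton cell. All other states share one cell whose weights are zero. Visits earn credit. When the table overflows, every member pays the same rent, and those left with nothing are removed.

A state earns $c(n)$ for its first $n$ visits after admission. We use two credit functions:

$$c(n)=n\quad\text{(linear)},\qquad c(n)=\phi(n):=AH\ln\Big(1+\frac n{AH}\Big)\quad\text{(logarithmic)}.$$

Linear credit favours states that are frequent over the whole history. Logarithmic credit matches the error incurred while a state's values are learned. Neither depends on rewards.

### 2.2 Details of the algorithm

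Each $s\in J$ has a count $n(s)$ and a balance $b(s)$. Each pair $z\in J\times\mathcal A$ has a *record* $(n(z),e(z),W(z))$. All of these are zero outside the table, which is initially empty.

**Algorithm 1 (CASA, iteration $t$).**

1. If $s_t\notin J$, admit it.
2. Add $c(n(s_t)+1)-c(n(s_t))$ to $b(s_t)$. Then add one to $n(s_t)$, $n(z_t)$ and $e(z_t)$.
3. In every record set $W\leftarrow W+er_t$, and then $e\leftarrow\gamma e$.
4. If $|J|=X$, subtract $d_t=\min_{s\in J}b(s)$ from the balance of every member. Delete the states whose balance is zero, together with their counts and records. If $|J|<X$, put $d_t=0$.

A *stay* of a state runs from an admission to the next deletion, or to the present. Its *size* is the number of visits to that state which it contains. Every visit belongs to exactly one stay. We write $D=\sum_{t\le T}d_t$.

If a record contains visits at times $t_1<\dots<t_n\le T$, then after iteration $T$

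$$W=\sum_{i=1}^nG_{t_i}-eG_{T+1},\qquad e=\sum_{i=1}^n\gamma^{T+1-t_i}\le H-1. \tag{4}$$

The *raw* and *thresholded* estimates are

$$\bar Q=W/n,\qquad \hat Q=\operatorname{sgn}(\bar Q)\,\big(|\bar Q|-\beta_T(n)\big)_+,\qquad\text{where }\beta_T(n)=20B\sqrt{H\ln T/n}.$$

Both are zero when $n=0$. Both have magnitude at most $B$, since $W$ is a sum of $n$ truncated returns.

## 3. Theoretical analysis

### 3.1 Complexity of CASA

CASA stores $O(XA)$ numbers and at most $X$ state labels. A direct implementation takes $O(XA)$ operations per iteration.

This can be reduced to $O(\log(XA))$ amortised operations. Step 3 applies the same linear map to every record. We keep the recent maps in a tree of partial products, create or update a record only when it is needed, and refresh all records every $XA$ iterations. Balances are kept in a heap with a common offset.

### 3.2 Selection and convergence properties of CASA

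The first two results hold for every sequence of states.

**Proposition 1.** *With linear credit, if $|\mathcal I|=k<X$, then for every state $s$*

$$N(s)-n(s)\le D\le\frac{N(\mathcal S\setminus\mathcal I)}{X-k}.$$

**Proof.** The finished stays of $s$ earned $N(s)-n(s)$, all of which was paid in rent. No state pays more than $D$. Each rent is paid by at least $X-k$ states outside $\mathcal I$, and the states outside $\mathcal I$ earn $N(\mathcal S\setminus\mathcal I)$ in total. ∎

For logarithmic credit we compare with sets that vary in time.

**Definition.** A *reservation* is a state together with an interval of iterations in $\{1,\dots,T\}$. A *$k$-schedule* is a family of reservations such that intervals for the same state are disjoint and each iteration lies in at most $k$ intervals. A reservation containing $n$ visits to its state costs $\phi(n)$. A visit to a state that is not then reserved costs one. Let $\mathrm{OPT}_k(T)$ be the least cost of a $k$-schedule for the realised trajectory.

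**Proposition 2.** *With logarithmic credit, for every $k<X$,*

$$\sum_{\text{stays}}\phi(\text{size})\le\frac X{X-k}\,\mathrm{OPT}_k(T).$$

**Proof.** Fix an optimal schedule, and consider a reservation of $s$ containing $n$ visits. If $s$ is not deleted during the interval, it earns $\phi(n_0+n)-\phi(n_0)$ for some $n_0\ge0$. By concavity this is at most $\phi(n)$. If $s$ is deleted, its final balance was earned after the last deletion, and is again at most $\phi(n)$. In either case $b(s)$ increases by at most $\phi(n)$ over the interval.

Outside its reservations, $s$ earns at most $\phi(1)\le1$ per visit. Each rent is paid by at least $X-k$ states that are not then reserved. Summing the changes in all balances gives

$$\sum_sb(s)\le\mathrm{OPT}_k(T)-(X-k)D.$$

The sum in the statement is the total credit earned. This equals $XD+\sum_sb(s)$, which is at most $\frac X{X-k}\big((X-k)D+\sum_sb(s)\big)$. ∎

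The next lemma covers all starting times at once, so it applies however the records were selected. It is proved in Appendix A.1.

**Lemma 3.** *For every $T\ge2$ there is an event $\mathcal E_T$, of probability at least $1-2/T^2$, on which the following holds. Every record, started from zero at any time and updated through iteration $T$, satisfies*

$$|\hat Q(z)|\le V,\qquad\big(\hat Q(z)-Q(z)\big)^2\le\min\Big\{V^2,\ \frac{1600B^2H\ln T}{n(z)}\Big\}.$$

### 3.3 Value function error given fixed $\pi$

**Theorem 4.** *Run CASA with linear credit, and let $\mathrm{MSE}_T$ be the score of $\hat Q$ after $T$ iterations. Let $\mathcal I$ be any set of $k$ states, with $1\le k<X$. Put $h=\psi(\mathcal I)$ and $\vartheta=(1-h)/(X-k)$.*

1. *For every admissible $w$, almost surely,*
$$\limsup_{T\to\infty}\mathrm{MSE}_T\le\Big(1-h+\sum_{s\in\mathcal I:\,\psi(s)\le\vartheta}\psi(s)\Big)V^2\le\frac X{X-k}(1-h)V^2.$$

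2. *For $w=\mu$, every starting state, every $T\ge2$ and every $\varepsilon\in(0,1]$,*
$$\mathrm E(\mathrm{MSE}_T)\le(1+\varepsilon)\frac X{X-k}(1-h)V^2+\frac{kAB^2}T\Big(3200H\ln T+\frac{10(\kappa+1)}\varepsilon\Big).$$

**Proof.** By the Borel–Cantelli lemma, almost surely $\mathcal E_T$ holds for all large $T$. By the ergodic theorem $N(z)/T\to\mu(z)$, so Proposition 1 gives $\limsup D/T\le\vartheta$.

If $\psi(s)>\vartheta$, then $n(s)\ge N(s)-D>0$ for all large $T$. Such a state is eventually never deleted. Hence $n(s,a)$ grows linearly whenever $\pi(a|s)>0$, and by Lemma 3 the error at $(s,a)$ tends to zero. Every other pair eventually has squared error at most $V^2$. This proves the first inequality of part 1. The second holds because the sum is at most $k\vartheta$.

For part 2, write $f(z)=(\hat Q(z)-Q(z))^2$. On $\mathcal E_T$,

$$N(z)f(z)\le\big(N(z)-n(z)\big)V^2+1600B^2H\ln T.$$

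Put $\Delta(z)=\big(\mu(z)-(1+\varepsilon)N(z)/T\big)_+$, so that $\mu(z)\le(1+\varepsilon)N(z)/T+\Delta(z)$. We use this on $\mathcal I\times\mathcal A$, and use $f\le V^2$ elsewhere. Proposition 1 then gives, on $\mathcal E_T$,

$$\mathrm{MSE}_T\le(1-h)V^2+\frac{1+\varepsilon}T\big(kDV^2+1600kAB^2H\ln T\big)+V^2\sum_{z\in\mathcal I\times\mathcal A}\Delta(z).$$

It also gives $\mathrm E(D)\le(T(1-h)+\kappa)/(X-k)$. Appendix A.2 shows that

$$\mathrm E(\Delta(z))\le\frac{2+8\kappa}{\varepsilon T}. \tag{5}$$

The complement of $\mathcal E_T$ contributes at most $8B^2/T^2\le4B^2/T$ to the expectation. Adding the terms proves part 2. ∎

Under the second condition in (1), the sum in part 1 is empty for every $X>k$. The limiting MSE is then at most $(1-h)V^2$. By (3), when $w=\mu$ this single estimate meets all three bounds in (2) with $k+1$ cells. In the example of Section 1.5, three cells give limiting error at most $V^2/H$.

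If no rate is required, the factor $X/(X-k)$ can be removed as well. Assume $2\le X\le S$, and consider the following *block variant*.

Block $j$ lasts $2^j$ iterations and uses a fixed table $J_j$ of $X-1$ states, with $J_1$ arbitrary. Visits are counted for these states and for one challenger, which runs cyclically through $\mathcal S$. The $X-1$ states among them that are most visited in the block form $J_{j+1}$. Two estimates are computed afresh in each block and reported at its end:

- the thresholded estimate $\hat Q_j$;
- the one-step SARSA estimate $\check Q_j$, started from zero, with step size $1/n$ at the $n$th visit to a pair.

Both are held at zero outside $J_j$. Memory remains $O(XA)$.

**Theorem 5.** *For the block variant, let $w$ be admissible, let $\mathcal I$ be any set with $|\mathcal I|<X$, and put $h=\psi(\mathcal I)$.*

1. *Almost surely, $\limsup_j\mathrm{MSE}(\hat Q_j)\le(1-h)V^2$.*
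2. *For every $\varepsilon>0$, with probability tending to one,*
$$L(\check Q_j)\le(1-h)V^2+\varepsilon,\qquad\tilde L(\check Q_j)\le(1-h)V^2+\nu+\varepsilon.$$

**Proof.** Each block occupies at least half of the elapsed time. By the ergodic theorem, frequencies within blocks therefore converge almost surely to $\mu$. From some block onwards, all comparisons between states of different $\psi$ are correct.

After that point $\min_{s\in J_j}\psi(s)$ never decreases, and it is at least the probability of any state discarded since. After $S$ further blocks, every state outside the table has been discarded in this way. Thus eventually $\psi(J_j)=1-\tau_{X-1}\ge h$. Part 1 now follows from Lemma 3, as in the proof of Theorem 4.

For part 2, fix a table $J$ and a recurrent starting pair. Let $Z$ be the set of pairs in $J\times\mathcal A$ with $\mu>0$. On $Z$, the SARSA recursion is tabular $Q$-learning for a one-action problem that terminates on leaving $Z$. Discounted tabular $Q$-learning with bounded rewards and steps $1/n$ converges almost surely when each entry is updated infinitely often (Tsitsiklis, 1994).

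The limit $\theta$ satisfies $|\theta|\le V$, with $\mathcal T\theta=\theta$ on $Z$ and $\theta=0$ elsewhere. Since $|\mathcal T\theta|\le R_{\rm m}+\gamma V=V$, we have $L(\theta)\le(1-\psi(J))V^2$.

There are finitely many tables and starting pairs, so the convergence in probability is uniform over them. Blocks eventually start at recurrent pairs, and their lengths tend to infinity. Part 2 follows from (3) and the continuity of the scores. ∎

### 3.4 Extension to changing sets of states

The next theorem needs no assumption on recurrence or mixing. We allow a random horizon $T$, provided that $\mathrm E(T)<\infty$ and $\{T\ge t\}\in\mathcal F_t$ for all $t$.

**Theorem 6.** *Run CASA with logarithmic credit, and let $p_t$ be the raw estimate of $z_t$ held before iteration $t$. For every environment, policy and starting state, and every $k<X$,*

$$\mathrm E(\mathrm{Err}(T))\le32B^2\,\frac X{X-k}\,\mathrm E(\mathrm{OPT}_k(T)).$$

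**Proof.** Put $\ell=\lceil H\rceil\le2H$. Call iteration $t$ *early* if the record of $z_t$ holds fewer than $\ell$ previous visits, and *late* otherwise. This is determined by $\mathcal F_t$, as is $p_t$.

Charge each early iteration $4B^2$, which bounds its squared error. Charge each late iteration $(p_t-G_t)^2-(Q(z_t)-G_t)^2$, whose conditional mean given $\mathcal F_t$ is $(p_t-Q(z_t))^2$. Charges are bounded and $\mathrm E(T)<\infty$, so the expected total charge is at least $\mathrm E(\mathrm{Err}(T))$. We now bound the total charge on every trajectory.

Fix one stay and one action, with $n$ visits up to time $T$. Let $q$ be the value of the pair. Index its predictions $p_j$ and returns $g_j$ by $j=1,\dots,n$, and let $\bar g_j$ be the mean of $g_1,\dots,g_j$. We claim that the total charge of these visits is at most

$$32B^2H\ln(1+n/H). \tag{6}$$

For $n\le\ell$ the charge is $4B^2n$. The claim then follows from $\ln(1+x)\ge x/2$ on $[0,2]$.

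Suppose $n>\ell$. By (4), $|p_j-\bar g_{j-1}|\le(H-1)B/(j-1)$ for $j\ge2$, so

$$(p_j-g_j)^2\le(\bar g_{j-1}-g_j)^2+\frac{4B^2(H-1)}{j-1}.$$

Let $\Lambda_j=\min_x\sum_{i\le j}(x-g_i)^2$. Then $\Lambda_j-\Lambda_{j-1}=(1-1/j)(\bar g_{j-1}-g_j)^2$, and therefore

$$\sum_{j=\ell+1}^n(\bar g_{j-1}-g_j)^2\le\Lambda_n+\sum_{j=\ell+1}^n\frac{4B^2}j\le\sum_{j=\ell+1}^n(q-g_j)^2+4B^2\ell+\sum_{j=\ell+1}^n\frac{4B^2}j.$$

Including the early visits, the charge is at most

$$8B^2\ell+4B^2H\sum_{j=\ell+1}^n\frac1{j-1}\le16B^2H+8B^2H\ln(n/\ell).$$

This gives (6), because $n>\ell\ge H$ and $16/\ln2+8<32$.

By concavity, the sum of (6) over actions is at most $32B^2\phi(\text{size})$ for each stay. Proposition 2 completes the proof. ∎

One possible schedule reserves a fixed set $\mathcal I$ of $k$ states throughout. For deterministic $T$ and $X\ge2k$ this gives

$$\mathrm E(\mathrm{Err}(T))\le64B^2\Big(\mathrm E(N(\mathcal S\setminus\mathcal I))+kAH\ln\Big(1+\frac T{kAH}\Big)\Big). \tag{7}$$

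### 3.5 Lower bounds

In this subsection $A=1$, $w=\mu$ and $B=V$. We write $\mathrm{MI}$ for mutual information in nats.

**Theorem 7.** *Fix any distribution $\psi$ on $\mathcal S$, any $\gamma$, and $\varepsilon\in(0,1]$. There is a transition function with long-run distribution $\psi$ for which the following holds. Let each state have reward $\sigma_sR_{\rm m}$, where the $\sigma_s$ are independent uniform signs.*

1. *If $\hat Q$ is constant on each cell of a partition with at most $X$ cells, chosen independently of the signs, then $\mathrm E(\mathrm{MSE})\ge(\tau_X-\varepsilon)V^2$.*
2. *If $\hat Q$ is determined by an $m$-bit string, which may depend on the signs, and by an independent seed, then $\mathrm E(\mathrm{MSE})\ge(\tau_{2m}-\varepsilon)V^2$.*

**Proof.** At each step redraw the state from $\psi$ with probability $p=\varepsilon/(8H)$, and otherwise leave it unchanged. Then $|Q(s)-\sigma_sV|\le2pHV$. We may clip $\hat Q$ to $[-V,V]$. Replacing $Q(s)$ by $\sigma_sV$ then changes the MSE by at most $\varepsilon V^2$. Make this replacement, and scale so that $V=1$.

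In part 1, the best constant on a cell $C$ of positive probability has error $\psi(C)-\big(\sum_{s\in C}\psi(s)\sigma_s\big)^2/\psi(C)$. The mean of this is

$$\psi(C)-\frac{\sum_{s\in C}\psi(s)^2}{\psi(C)}\ge\psi(C)-\max_{s\in C}\psi(s).$$

The sum over cells is at least $\tau_X$.

In part 2, condition on the seed, let $M$ be the string, and put $y_s=\mathrm E\big(\mathrm E(\sigma_s\mid M)^2\big)\in[0,1]$. The expected squared error at $s$ is at least $1-y_s$. By Pinsker's inequality and independence,

$$\sum_sy_s\le2\sum_s\mathrm{MI}(\sigma_s;M)\le2\,\mathrm{MI}(\sigma;M)\le2m.$$

Hence $\sum_s\psi(s)y_s\le1-\tau_{2m}$. ∎

The sequence of states is independent of the signs, so part 1 covers every unsupervised aggregation. With Theorem 5, it shows that for every $\psi$ the best worst-case limiting MSE lies between $\tau_XV^2$ and $\tau_{X-1}V^2$.

To test Theorem 6, take any Markov chain $P_0$ on a finite set $\mathcal U$ of *sites*, with any starting distribution. For $\theta\in[-\frac12,\frac12]^{\mathcal U}$ we build an environment with four states per site. Two are *waiting* states $(u,\sigma)$, with reward zero. Two are *paying* states $[u,y]$, with reward $yR_{\rm m}$. Here $\sigma,y\in\{-1,1\}$. At each step the agent remains in place with probability $\gamma$. Otherwise:

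- from $(u,\sigma)$ it moves to $[u,y]$ with probability $(1+y\sigma\theta_u)/2$;
- from $[u,y]$ it moves to $(u',\sigma')$, where $u'\sim P_0(\cdot|u)$ and $\sigma'$ is uniform.

The agent starts in a waiting state with a uniform sign. A *round* is a waiting period followed by a paying period. Thus the sites follow $P_0$, at one site per round.

An *$m$-bit learner* carries $m$ bits from one iteration to the next, starting from a fixed string. Its prediction may use these bits and the current state, and its update may also use the latest transition and reward. Both may use the time, an independent seed, knowledge of $P_0$ and unlimited computation.

**Theorem 8.** *Let $\gamma\ge1/2$ and $m\ge1$. Take any $P_0$, and let $T$ be the last iteration of round $K$, for any $K\ge1$. Every $m$-bit learner satisfies*

$$\sup_\theta\mathrm E_\theta(\mathrm{Err}(T))\ge\frac{V^2}{21600}\,\sup_\theta\mathrm E_\theta(\mathrm{OPT}_{560m}(T)).$$

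The proof is in Appendix A.3. By Theorem 6, CASA with $1120m$ cells has worst-case error at most $64V^2$ times the same supremum. It is therefore within an absolute constant of every $m$-bit learner on each of these classes, including learners that use rewards to adapt and are designed for the particular $P_0$. This comparison sets $O(m)$ stored numbers and labels against $m$ bits. We do not claim optimality in the number of bits.

### 3.6 Application of Theorem 6 to some examples

Fix $T$ and take $X=2k$. Suppose the trajectory is cut into consecutive pieces with at most $k$ distinct states each. Let $\rho$ be the sum of these numbers of distinct states. Reserving the states of each piece gives $\mathrm{OPT}_k(T)\le\rho\,\phi(T/\rho)$. The right side is concave and increasing in $\rho$. Hence, if $\mathrm E(\rho)\le xT$,

$$\frac{\mathrm E(\mathrm{Err}(T))}T\le64B^2AHx\ln\Big(1+\frac1{AHx}\Big), \tag{8}$$

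which tends to zero with $x$.

**Example 1.** An agent moves uniformly at random on a square grid with opposite edges identified. Here $\psi$ is uniform, so no fixed set of size $o(S)$ has appreciable probability. However, the expected number of states visited in $k$ steps is $O(k/\ln k)$ (Dvoretzky and Erdős, 1951). Pieces of length $k$ give $x=O(1/\ln k)$ for $T\ge k$. The average on-line error thus tends to zero as $X$ grows, uniformly in the size of the grid.

**Example 2.** Suppose that at each step the agent follows a fixed deterministic map with probability at least $1-\delta$, and that every orbit of the map has at most $k$ states. Cutting at each departure from the map gives $x=k(\delta+1/T)$. By (8), $2k$ cells give small long-run on-line error whenever $kAH\delta$ is small. This holds however many cycles the map has and however widely $\psi$ is spread among them.

### 3.7 Summary of theoretical results

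| Result | Description (omitting conditions) | Requires |
|---|---|---|
| Theorem 4 | Limiting MSE at most $\frac X{X-k}(1-h)V^2$, with a finite-time bound | Proposition 1, Lemma 3 |
| Theorem 5 | Leading term $(1-h)V^2$ for each of the three scores, for any set of fewer than $X$ states | Lemma 3 |
| Theorem 6 | On-line error bounded by the best schedule, without mixing | Proposition 2 |
| Theorem 7 | The MSE bound of Theorem 5 is optimal to within one cell | nil |
| Theorem 8 | The best schedule also bounds every $m$-bit learner from below | nil |

## 4. Conclusion

For a fixed policy, the worst-case error of the best unsupervised aggregation is determined by the probability outside the most visited states. It does not depend on a separation between frequent and infrequent states, or on the probability of leaving the frequent set. When error is measured along the trajectory, the set need not be fixed at all.

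We have not optimised constants or tested CASA experimentally, and our lower bounds use a single action. The main open question is whether comparable guarantees hold while the policy is being improved.

## Appendix A

### A.1 Proof of Lemma 3

It suffices to obtain $|\bar Q-Q|\le\beta_T(n)$ for all records with $n\ge1$. Thresholding then places $\hat Q$ between $0$ and $Q$, and within $2\beta_T(n)$ of $Q$. For $n\le H$ the inequality is automatic, since $2B\le\beta_T(n)$.

Fix $t\le T$ and $H<n\le T$. Let $t_1=t,t_2,\dots$ be the successive times at which the pair $z_t$ is visited, with the value $\infty$ once visits cease. Put $Y_j=G_{t_j}-Q(z_t)$ if $t_j<\infty$, and $Y_j=0$ otherwise. Then $|Y_j|\le2B$, and $\mathrm E(Y_j\mid\mathcal F_{t_j})=0$ by the strong Markov property.

Let $\ell=\lceil H\rceil$ and $\mathcal G_i=\mathcal F_{t_{i\ell+1}}$. For $j>i\ell$ we have $\mathrm E(Y_j\mid\mathcal G_i)=0$. For $j\le i\ell$,

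$$|Y_j-\mathrm E(Y_j\mid\mathcal G_i)|\le2B\gamma^{i\ell+1-j}. \tag{9}$$

Indeed, the only part of $Y_j$ not determined by $\mathcal G_i$ is the return from $t_{i\ell+1}$, discounted by at least $i\ell+1-j$ steps. If that time is infinite, all of $Y_j$ is determined.

The martingale $M_i=\mathrm E(\sum_{j\le n}Y_j\mid\mathcal G_i)$ starts at zero. By (9), the indices $j\le i\ell$ contribute at most $2B(H-1)$ to $|M_{i+1}-M_i|$. The next $\ell$ indices contribute at most $2B\ell$, and the rest contribute nothing. The increments are thus bounded by $4BH$.

Put $q=\lceil n/\ell\rceil\le2n/H$. By Azuma's inequality, with probability at least $1-2T^{-4}$,

$$|M_q|\le4BH\sqrt{8q\ln T}\le16B\sqrt{Hn\ln T}.$$

Also $|\sum_{j\le n}Y_j-M_q|\le2BH$ by (9). Using (4), a record with first visit $t$ and count $n$ then satisfies

$$|W-nQ(z_t)|\le16B\sqrt{Hn\ln T}+3BH\le20B\sqrt{Hn\ln T}.$$

A union bound over the at most $T^2$ choices of $(t,n)$ completes the proof. ∎

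### A.2 Proof of inequality (5)

Write $\mu=\mu(z)$ and $N=N(z)$. If $T\mu\le\kappa$, then $\Delta(z)\le\mu\le\kappa/T$ and there is nothing more to prove. Assume $T\mu>\kappa$. The Markov property gives

$$\mathrm E(N^2)\le\mathrm E(N)+2\sum_{t\le T}\Pr(z_t=z)\big((T-t)\mu+\kappa\big).$$

Moreover,

$$\sum_{t\le T}(T-t)\Pr(z_t=z)=\sum_{n<T}\sum_{t\le n}\Pr(z_t=z)\le\frac{\mu T^2}2+\kappa T.$$

Since $|\mathrm E(N)-T\mu|\le\kappa$, it follows that

$$\mathrm E\big((N-T\mu)^2\big)\le(1+2\kappa)(T\mu+\kappa)+4\kappa T\mu\le(2+8\kappa)T\mu.$$

With $x=\mu-N/T$,

$$\Delta(z)=\big((1+\varepsilon)x-\varepsilon\mu\big)_+\le\frac{(1+\varepsilon)^2x^2}{4\varepsilon\mu}\le\frac{x^2}{\varepsilon\mu}.$$

Taking expectations gives (5). ∎

### A.3 Proof of Theorem 8

Substitution in the Bellman equation shows that

$$Q([u,y])=\frac{yV}{1+\gamma},\qquad Q((u,\sigma))=\frac{\gamma}{(1+\gamma)^2}\,\sigma\theta_uV.$$

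The value of the next round averages to zero because its sign is uniform. For $\gamma\ge1/2$ we have $\gamma/(1+\gamma)^2\ge2/9$.

Draw the $\theta_u$ independently and uniformly from $[-\frac12,\frac12]$. Let $u_i,\sigma_i,y_i$ describe round $i$, and put $Y_i=\sigma_iy_i$. The sites and the signs $\sigma_i$ are independent of $\theta$. Given these and $\theta$, the $Y_i$ are independent signs with means $\theta_{u_i}$. The holding times have mean $H$, and are independent of each other and of all these variables.

**Phases.** Cut the $K$ rounds greedily into phases containing at most $140m$ distinct sites. Every phase but the last contains exactly that many. For a phase $F$ with $n_u$ rounds at site $u$, put

$$Z_F=\sum_{u:\,n_u>0}(1+\ln n_u),\qquad Z=\sum_FZ_F.$$

The number of phases after the first is at most $Z/(140m)$.

Reserving the four states of each site throughout each phase in which it occurs gives a $560m$-schedule. Given the sites, the expected number of visits to the states of $u$ in a phase is $2Hn_u$. By concavity their expected cost is at most $4H\ln(1+n_u/2)\le4H(1+\ln n_u)$. Hence for every $\theta$

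$$\mathrm E_\theta(\mathrm{OPT}_{560m}(T))\le4H\,\mathrm E(Z). \tag{10}$$

**Error within a phase.** Condition on all the sites, all the signs $\sigma_i$, the seed, and the holding times before phase $F$. Let $M$ be the learner's memory at the start of $F$. For $i\in F$ let $\mathcal H_i$ consist of $M$ and the earlier $Y_j$ in $F$, and put $\bar\theta_i=\mathrm E(\theta_{u_i}\mid\mathcal H_i)$.

Predictions in the waiting period of round $i$ depend only on $\mathcal H_i$ and on holding times within $F$. Those holding times are independent of $(\theta,\mathcal H_i)$. Given them, each such prediction has mean squared error at least $(2V/9)^2\,\mathrm E\big((\theta_{u_i}-\bar\theta_i)^2\big)$. The expected error in the phase is therefore at least

$$\frac4{81}V^2H\sum_{i\in F}\mathrm E\big((\theta_{u_i}-\bar\theta_i)^2\big). \tag{11}$$

For signs with means $x,x'\in[-\frac12,\frac12]$, the relative entropy is at most the $\chi^2$-divergence, which is $(x-x')^2/(1-x'^2)\le\frac43(x-x')^2$. Write $Y_F=(Y_i)_{i\in F}$. The chain rule gives

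$$\frac43\sum_{i\in F}\mathrm E\big((\theta_{u_i}-\bar\theta_i)^2\big)\ge\mathrm{MI}(\theta;Y_F\mid M)\ge\mathrm{MI}(\theta;Y_F)-m\ln2. \tag{12}$$

In the first phase $M$ is constant, so the last term may be omitted.

**Information in a phase.** By independence, $\mathrm{MI}(\theta;Y_F)=\sum_u\iota(n_u)$, where $\iota(n)$ is the information that $n$ observations give about one coordinate. For $n\ge1$, Pinsker's inequality gives

$$\iota(n)\ge\iota(1)\ge\tfrac12\mathrm E(\theta_u^2)=\tfrac1{24}.$$

The prior has differential entropy zero, and the sample mean has mean squared error at most $1/n$. Since the Gaussian maximises entropy for a given variance, $\iota(n)\ge\frac12\ln(n/(2\pi e))$. Together these give

$$1+\ln n\le4+2\iota(n)\le100\,\iota(n).$$

Thus $\mathrm{MI}(\theta;Y_F)\ge Z_F/100$.

Summing (11) and (12) over phases, the error averaged over $\theta$ is at least

$$\frac{V^2H}{27}\Big(\frac1{100}-\frac{\ln2}{140}\Big)\mathrm E(Z)\ge\frac{V^2H}{5400}\,\mathrm E(Z).$$

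The supremum over $\theta$ is at least this average, and (10) gives the result. ∎
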